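# Weakly Identified GMM Is Inadmissible for All Convex Losses at Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** Andrews and Mikusheva showed, non-constructively, that weakly identified GMM is inadmissible for each uniformly convex loss when identification strength is bounded. We remove the convexity requirement and construct the dominating estimators. For an arbitrary continuous loss, GMM can be strictly improved at every parameter value if and only if no prior makes all of its actions optimal in the absence of data. For scalar targets we prove more: under regularity conditions, a single estimator dominates GMM for all convex losses simultaneously, including absolute error and quantile losses. Both results hold with no bound on identification strength for overidentified LIML, and for models with at least two moments whose moment process has full support.

Keywords: Limit Experiment, Weak Identification, Universal Domination

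JEL Codes: C13, C26, C44

## 1 Introduction

The generalized method of moments (GMM) is the default way to estimate models defined by moment conditions. Its standing rests on efficiency results that presume strong identification (Hansen 1982). Those results fail when identification is weak (Stock and Wright 2000), and estimators can then be compared in the Gaussian limit experiment of Andrews and Mikusheva (2022a).

Andrews and Mikusheva (2022b), henceforth AM, proved that GMM is inadmissible in this experiment if the loss is bounded and uniformly convex and identification strength is bounded. Their argument exhibits no dominating estimator, and the one whose existence it establishes may change with the loss. It does not cover absolute error, quantile losses, non-convex losses or finite menus of actions. Andrews and Mikusheva (2026) give explicit improvements on two-stage least squares with no bound on identification strength or on the coefficient, but only for the linear model and squared error. To our knowledge these are the closest existing results.

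We prove two theorems. The first allows any continuous loss. It shows that GMM is strictly dominated exactly when no single prior makes all the actions taken by GMM optimal before the data are seen. The condition does not involve identification strength, and the dominating rule is explicit.

The second theorem reverses the quantifiers in AM's conclusion. For a scalar target with well-separated extremes, we construct one estimator that has weakly lower risk than GMM under every convex loss. Its risk is strictly lower whenever the loss is not affine in the action. In particular, GMM is inadmissible under absolute error. Boundedness of the parameter space does not explain this, since the truncated estimator of a bounded normal mean is admissible under absolute error (Iwasa and Moritani 1997). We show by example that neither convexity nor the condition on the extremes can simply be dropped.

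Both theorems rest on a way of comparing risks at nearby realizations of the moments. The same device gives a short proof of AM's continuity theorem with a smaller constant.

Several ideas are borrowed. Domination over a whole class of losses was studied by Hwang (1985) and Brown and Hwang (1989). The equivalence between undominated and rationalizable actions is classical (Wald 1950, Pearce 1984). The roles of scale invariance and of ties in the GMM objective were identified by AM, and Andrews and Mikusheva (2026) also alter the estimator only near its singularities. Moving an estimator away from the boundary of its range is a standard device under squared error (Charras and van Eeden 1991).

Section 2 sets out the model. Section 3 treats general losses, and Section 4 constructs the estimator for all convex losses. Proofs are in the appendices.

## 2 Setting

Let $\Theta$ be a compact metric space. In the limit experiment the researcher observes an $\mathbb R^k$-valued Gaussian process
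$$g=m+G,\qquad G\sim\mathcal{GP}(0,\Sigma),$$
with known covariance $\Sigma$. The unknown mean $m$ vanishes at the true parameter $\theta$. We write $P_m$ and $\mathbb E_m$ for probabilities and expectations.

The paths of $g$ lie in a separable Banach space $(\mathbb F,\|\cdot\|)$. Except in Section 4, $\mathbb F$ is $\mathcal C(\Theta,\mathbb R^k)$ with the supremum norm. Let $\mathbb B\subseteq\mathbb F$ be the support of $G$. We call the model *saturated* if $\mathbb B=\mathbb F$. In a saturated model all finite-dimensional distributions of $G$ are nonsingular.

Actions lie in a compact metric space $\mathcal A$, the loss is $L(a,\theta)$, and $r(\theta)$ is a measurable selection from $\arg\min_aL(a,\theta)$. For a continuous positive definite weight $\Xi$, the GMM estimator is
$$\delta^{GMM}(g)=r(\hat\theta),\qquad \hat\theta\in\arg\min_\theta Q(\theta|g),\qquad Q(\theta|g)=g(\theta)'\Xi(\theta)g(\theta).$$
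Ties are broken by any measurable rule.

**Special Case: Linear IV.** Here $\Theta$ is an interval and $g(\theta)=\xi_0-\xi_1\theta$, where $(\xi_0,\xi_1)$ has any nonsingular variance. Thus $\mathbb B$ consists of the affine functions. Two-stage least squares uses a constant weight $\Xi_0$. Limited information maximum likelihood (LIML) uses $\Xi(\theta)=\Xi_0/\{(1,-\theta)\Omega(1,-\theta)'\}$ for a positive definite $2\times2$ matrix $\Omega$. $\Box$

**Special Case: Finite $\Theta$.** If $\Theta$ is finite and $\Sigma$ has full rank, the model is saturated. $\Box$

**Special Case: Exponential Regression.** Take moments $(Y-e^{\theta X})Z$ with $\theta$ in an interval. Under the limiting distribution, let $(Y,X)$ be bounded with a joint density. Let $Z$ be independent of $(Y,X)$, with mean zero and nonsingular variance.

If a continuous linear functional $(\eta_1,\dots,\eta_k)$ annihilates $\mathbb B$, then $Y\eta_l(1)=\eta_l(e^{\cdot X})$ almost surely. This forces $\eta_l(1)=0$, and then the entire function $t\mapsto\eta_l(e^{\cdot t})$ vanishes identically. Hence $\eta_l$ annihilates all polynomials and is zero. The model is therefore saturated, and the same argument works for the space $\mathbb F$ of Section 4. $\Box$

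### 2.1 Parameter Space for the Limit Experiment

Let $\mathcal H$ be the reproducing kernel Hilbert space of $\Sigma$. For $W\in[0,\infty]$ put
$$\Gamma(W)=\{(\theta,m):\theta\in\Theta,\ m\in\mathcal H,\ m(\theta)=0,\ \|m\|_{\mathcal H}\le W\}.$$

We use the following standard facts (Bogachev 1998, Chapters 2 and 3). The measures $P_m$, $m\in\mathcal H$, are mutually absolutely continuous. The functions $m_\eta=\mathbb E[G\,\eta(G)]$, $\eta\in\mathbb F^*$, form a subspace $\mathcal H_0$ that is dense in both $\mathcal H$ and $\mathbb B$. For $x=m_\eta$, the pairing $\langle g,x\rangle=\eta(g)$ extends the inner product of $\mathcal H$ to $g\in\mathbb B$. Finally, for some $\sigma<\infty$,
$$\|m\|\le\sigma\|m\|_{\mathcal H},\qquad \|m_\eta\|_{\mathcal H}\le\sigma\|\eta\|^*.$$

AM's parameter space $\Gamma_W$ requires $m=m_\eta$ with $\|\eta\|^*\le W$. It is thus contained in $\Gamma(\sigma W)$.

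Our constructions move weight from one realization of $g$ to another. For $x\in\mathcal H_0$ and a bounded measurable function $w$, define
$$T_xw(g)=w(g-x)\exp\left(\langle g,x\rangle-\tfrac12\|x\|_{\mathcal H}^2\right).$$

**Lemma 1.** *For all $m\in\mathcal H$, $\ \mathbb E_m[T_xw]=e^{\langle m,x\rangle}\,\mathbb E_m[w]$.*

## 3 Admissibility

Estimators may be randomized. Under a convex loss, averaging out the randomization does not raise risk.

**Definition 1.** An estimator is *dominated* on a parameter set if another has no larger risk at every point of the set and smaller risk at some point. Otherwise it is *admissible*. It is *strictly dominated* if another estimator has smaller risk at every point.

A strictly dominated estimator is inadmissible on every nonempty subset of the parameter set. We first apply Lemma 1 to AM's class of losses. There $\mathcal A$ is a compact convex set in Euclidean space, $0\le L\le\bar L$, and for a strictly increasing $\kappa\geq0$,
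$$L(ta+(1-t)a',\theta)\le tL(a,\theta)+(1-t)L(a',\theta)-t(1-t)\kappa(|a-a'|).\tag{1}$$

**Proposition 1.** *Under these conditions, suppose a nonrandomized $\delta$ is not strictly dominated on $\widetilde\Gamma\subseteq\Gamma(\infty)$. Then for each $x\in\mathcal H_0$, almost surely,*
$$\kappa\big(|\delta(g+x)-\delta(g)|\big)\le\bar L\sup_{(\theta,m)\in\widetilde\Gamma}\tanh\big(|\langle m,x\rangle|/2\big).\tag{2}$$
*If $\widetilde\Gamma\subseteq\Gamma_W$ with $W<\infty$, then $\delta$ has a version with modulus of continuity $t\mapsto\kappa^{-1}(\bar LWt/2)$.*

Theorem 1 of AM gives the modulus $\kappa^{-1}(2\bar LWt)$ for admissible estimators. Both bounds say nothing without curvature in the loss. To go further we compare several nearby realizations at once.

### 3.1 Inadmissibility of GMM

Let $\Theta^*$ be the set of $\theta$ at which $r$ is continuous and which are the unique minimizer of $Q(\cdot|x)$ for some $x\in\mathbb B$. Let $\mathcal A^*$ be the closure of $r(\Theta^*)$.

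**Assumption 1.** $L$ is continuous on $\mathcal A\times\Theta$, and $\delta^{GMM}(g)\in\mathcal A^*$ almost surely.

The second part holds if, almost surely, the GMM minimizer is unique and $r$ is continuous at it. It also holds in linear IV and in saturated models whenever $r$ is continuous, since then $\Theta^*=\Theta$.

**Definition 2.** A prior $\pi$ on $\Theta$ *rationalizes* GMM if every action in $\mathcal A^*$ minimizes $a\mapsto\int L(a,\theta)\,d\pi(\theta)$ over $\mathcal A$.

**Theorem 1.** *Let Assumption 1 hold and let $W<\infty$. Then $\delta^{GMM}$ is strictly dominated on $\Gamma(W)$ if and only if no prior rationalizes it. The same equivalence holds for $W=\infty$ in saturated models, and for LIML with $k\ge2$.*

The criterion is easy to apply. GMM is strictly dominated in each of the following cases.

* The loss is strictly convex and $\mathcal A^*$ has at least two points. Expected loss then has a unique minimizer.
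* The action is chosen from a finite set of real numbers under squared error, and $\mathcal A^*$ has at least three points. A parabola cannot take the same value three times.
* The loss is $1-e^{-(a-r(\theta))^2}$ or $\log(1+(a-r(\theta))^2)$, and $\mathcal A^*$ is infinite. Expected loss is then analytic and nonconstant on $\mathbb R$.

The proof finds a randomized event on which GMM is almost pure noise, whatever the value of $m$, and replaces GMM on that event. We describe the construction here because Section 4 uses it too.

Call disjoint open sets $C_1,\dots,C_s\subseteq\mathbb B$ *cells* if $tC_j=C_j$ for all $t\ne0$. For example, disjoint open sets $U_j\subseteq\Theta$ give cells
$$C_j=\{g:\arg\min Q(\cdot|g)\subseteq U_j\}.\tag{3}$$
All nonempty cells meet at the origin, which suffices when $W<\infty$. For $W=\infty$ we need them to meet in other places.

**Definition 3.** Let $E\subseteq\mathcal H_0$ be a finite-dimensional subspace. A point $x\in\mathbb B$ is an *$E$-junction* if there are directions $b_1,\dots,b_s\in E$ and a radius $\rho\in(0,1)$ with the following property. Each $g\in\mathbb B$ with $\|g-x\|<\rho$ admits $y\in E$ such that $\|y\|\le\|g-x\|/\rho$ and
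$$g+y+tb\in C_j\quad\text{for all }j,\ \ 0<t<\rho,\ \ b\in\mathbb B\text{ with }\|b-b_j\|<\rho.$$
We write $O_j(x)$ for the set of positive multiples of these $b$.

If $x$ is a junction, so is $-x$. A *pattern* is a list $D=(D_1,\dots,D_s)$ of finite subsets of $\mathcal H_0$.

**Lemma 2.** *Fix $K\ge1$ and $\epsilon>0$, and suppose one of the following holds.*

*(A) $W<\infty$, and a pattern $D$ satisfies $z+D_j\subseteq C_j$ for all $j$ and some $z\in\mathbb B$.*

*(B) $W=\infty$, and $\{x_1,\dots,x_I\}$ is a set of $E$-junctions, closed under negation, whose span contains $E$. Each $x_i$ has a pattern $D^i$ with $D^i_j\subseteq O_j(x_i)$.*

*Then there are countably many bounded functions $w_\alpha\ge0$, steps $t_\alpha\in(0,1]$, and patterns $D^\alpha$ taken from those given, with two properties.*

*(i) For $b\in D_j^\alpha$, the function $T_{t_\alpha b}w_\alpha$ vanishes outside $C_j$. The sum of these functions over all $\alpha,j,b$ is bounded.*

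*(ii) For every $m\in\mathcal H$ with $\|m\|_{\mathcal H}\le W$, the numbers $p_\alpha=\mathbb E_m[w_\alpha]$ have a positive finite sum $p$, and*
$$\sum_\alpha t_\alpha^lp_\alpha\left(e^{Kt_\alpha\|m\|}-1\right)\le\epsilon\sum_\alpha t_\alpha^lp_\alpha,\qquad l=0,2.\tag{4}$$

In case (A) a single weight suffices, namely the indicator of a small ball. In case (B) the weights extend along the rays through the junctions, with steps that shrink as one moves outward. A large mean pushes the weighted probability out along some ray, to a region where the steps are too small for that mean to matter.

## 4 An Alternative Estimator for All Convex Losses

Under absolute error, GMM is rationalized by the prior with equal mass on the smallest and largest values of the target. No estimator can then be strictly better everywhere. We now show that GMM is nonetheless dominated, by an estimator that does not depend on the loss.

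In this section $\Theta$ is a compact subset of Euclidean space. The path space $\mathbb F$ is the completion of the restrictions to $\Theta$ of $C^1$ functions, under the norm $\|f\|=\|f\|_\infty+\mathrm{Lip}(f)$. It is $\mathcal C^1(\Theta,\mathbb R^k)$ when $\Theta$ is an interval, and it contains all functions when $\Theta$ is finite.

**Assumption 2.** $\Theta$ has at least three points, and $\Xi$ and the scalar target $r$ are $C^1$ near $\Theta$. There are $\theta_0,\theta_1\in\Theta$ and $\varsigma>0$ such that $r(\theta_0)=0$, $r(\theta_1)=1$, and for all $\theta\in\Theta$,
$$r(\theta)\ge\varsigma|\theta-\theta_0|,\qquad 1-r(\theta)\ge\varsigma|\theta-\theta_1|.$$

After rescaling, this covers a scalar parameter on an interval and any $C^1$ transformation of it with nonzero derivative. It also covers generic linear combinations on a polytope, and targets with a unique minimizer and maximizer on a finite $\Theta$.

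**Theorem 2.** *Let Assumption 2 and one of the following hold.*

*(a) $W<\infty$, and the model is saturated or is linear IV.*

*(b) $W<\infty$, $k\ge2$, $\Theta=[\theta_0,\theta_1]$, and $(G(\theta_0),\dot G(\theta_0),G(\theta),G(\theta_1),\dot G(\theta_1))$ has nonsingular variance for every interior $\theta$.*

*(c) $W=\infty$, $k\ge2$, and the model is saturated or is linear IV with the LIML weight.*

*Then there is a nonrandomized estimator $\delta^*$ with values in $[0,1]$ such that*
$$\mathbb E_m[\ell(\delta^*(g))]\le\mathbb E_m[\ell(\delta^{GMM}(g))]$$
*for all $(\theta,m)\in\Gamma(W)$ and all continuous convex $\ell:[0,1]\to\mathbb R$ minimized at $r(\theta)$. The inequality is strict unless $\ell$ is affine.*

Thus $\delta^*$ strictly dominates GMM under every strictly convex loss with target $r$. Under absolute error and every quantile loss it is never worse, and it is strictly better whenever $\theta\notin\{\theta_0,\theta_1\}$.

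The estimator takes the form
$$\delta^*=\delta^{GMM}+\lambda\sum_\alpha\Big(T_{t_\alpha b_0^\alpha}w_\alpha-T_{t_\alpha b_1^\alpha}w_\alpha+\sum_l\beta_l^\alpha\,T_{t_\alpha v_l^\alpha}w_\alpha\Big).\tag{5}$$
The first term raises some estimates that equal $0$, and the second lowers some that equal $1$. This reduces dispersion but also changes the mean. Linear losses require the mean to fall weakly whenever $m(\theta_0)=0$ and to rise weakly whenever $m(\theta_1)=0$. The third term enforces this through a much smaller change to interior estimates. Its coefficients solve the finite linear system (11) below.

The next result marks the limits of Theorem 2.

**Proposition 2.** *Let the model be saturated and let $0<W\le\infty$.*

*(a) If $\Theta$ is finite with at least two points, continuously updated GMM, which uses $\Xi(\theta)=\Sigma(\theta,\theta)^{-1}$, is admissible on $\Gamma(W)$ for the loss $1\{a\ne\theta\}$.*

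*(b) If $r:\Theta\to[0,1]$ takes each of the values $0$ and $1$ at infinitely many points, every nonrandomized estimator with values in $[0,1]$ is admissible on $\Gamma(W)$ for the loss $|a-r(\theta)|$.*

By (a), Theorem 2 does not extend to all quasi-convex losses. It also fails for $\Theta=\{0,1\}$, where absolute error is the zero-one loss of a randomized action. Part (b) shows that it fails for one coordinate of a parameter in a square. Montiel Olea, Qiu and Stoye (2023) found a similar phenomenon, in which all rules are admissible, in treatment choice with partial identification.

Our results concern the limit experiment, and the risk reductions may be very small. We do not claim that the dominating estimators are admissible. For two-stage least squares we obtain the theorems for every finite $W$, with an estimator that depends on $W$, and we leave $W=\infty$ open.

## 5 References

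Andrews, I. and A. Mikusheva (2022a): "Optimal Decision Rules for Weak GMM," *Econometrica*, 90, 715–748.

Andrews, I. and A. Mikusheva (2022b): "GMM is Inadmissible Under Weak Identification," arXiv:2204.12462.

Andrews, I. and A. Mikusheva (2026): "AI in Econometric Theory: An Example," arXiv:2610.35831.

Azaïs, J.-M. and M. Wschebor (2009): *Level Sets and Extrema of Random Processes and Fields*, Wiley.

Bogachev, V.I. (1998): *Gaussian Measures*, American Mathematical Society.

Brown, L.D. and J.T. Hwang (1989): "Universal Domination and Stochastic Domination: U-Admissibility and U-Inadmissibility of the Least Squares Estimator," *Annals of Statistics*, 17, 252–267.

Charras, A. and C. van Eeden (1991): "Bayes and Admissibility Properties of Estimators in Truncated Parameter Spaces," *Canadian Journal of Statistics*, 19, 121–134.

Hansen, L.P. (1982): "Large Sample Properties of Generalized Method of Moments Estimators," *Econometrica*, 50, 1029–1054.

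Hwang, J.T. (1985): "Universal Domination and Stochastic Domination: Estimation Simultaneously Under a Broad Class of Loss Functions," *Annals of Statistics*, 13, 295–314.

Iwasa, M. and Y. Moritani (1997): "A Note on the Admissibility of the Maximum Likelihood Estimator for a Bounded Normal Mean," *Statistics and Probability Letters*, 32, 99–105.

Montiel Olea, J.L., C. Qiu and J. Stoye (2023): "Decision Theory for Treatment Choice Problems with Partial Identification," arXiv:2312.17623.

Pearce, D.G. (1984): "Rationalizable Strategic Behavior and the Problem of Perfection," *Econometrica*, 52, 1029–1050.

Stock, J.H. and J. Wright (2000): "GMM with Weak Identification," *Econometrica*, 68, 1055–1096.

Wald, A. (1950): *Statistical Decision Functions*, Wiley.

## Appendix A: Proofs

**Proof of Lemma 1.** The Cameron–Martin formula states that
$$\mathbb E_m[f(g-x)]=\mathbb E_m\left[f(g)\exp\left(\langle m-g,x\rangle-\tfrac12\|x\|^2_{\mathcal H}\right)\right].\tag{6}$$
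Apply it to $f(g)=w(g)\exp(\langle g,x\rangle+\frac12\|x\|_{\mathcal H}^2)$, for which $f(g-x)=T_xw(g)$. $\Box$

**Proof of Proposition 1.** Write $\kappa_g$ for the left side of (2). If (2) fails, there are $t\in(0,1)$ and a bounded set $B$ of positive probability on which $(1-t)\kappa_g$ exceeds the right side. Let $w=\lambda1_B$, with $\lambda>0$ so small that $w+T_xw\le1$.

Modify $\delta$ as follows. With probability $w(g)$, move it a fraction $t$ of the way to $\delta(g+x)$. With probability $T_xw(g)$, move it the same fraction of the way to $\delta(g-x)$. Put $\tau=\langle m,x\rangle$ and $J_g=L(\delta(g),\theta)-L(\delta(g+x),\theta)$, so that $|J_g|\le\bar L$. By (1) and Lemma 1, risk falls by at least
$$t(1+e^\tau)\,\mathbb E_m\big[w(g)\{(1-t)\kappa_g-J_g\tanh(\tau/2)\}\big]>0$$
throughout $\widetilde\Gamma$. This contradiction proves (2).

On $\Gamma_W$ we have $|\langle m,x\rangle|\le W\|x\|$. Hence $|\delta(g+x)-\delta(g)|\le\tilde\kappa(\|x\|)$ almost surely, where $\tilde\kappa(t)=\kappa^{-1}(\bar LWt/2)$. The generalized inverse $\kappa^{-1}$ is continuous and vanishes at zero.

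To obtain a version, let $\Pi_n$ project on the first $n$ elements of an orthonormal basis of $\mathcal H$ drawn from $\mathcal H_0$. On its range set $\delta_n(v)=\mathbb E[\delta(v+G-\Pi_nG)]$. Mollifications of $\delta_n$ have modulus $\tilde\kappa$, so $\delta_n$ has a version with this modulus. By equicontinuity, a subsequence of these versions converges on the union of the ranges. The limit extends to a function $\delta^\circ$ on $\mathbb B$ with modulus $\tilde\kappa$.

Almost surely $\Pi_nG\to G$, and $\delta_n(\Pi_nG)\to\delta(G)$ by martingale convergence. Letting $n$ and then $l$ tend to infinity in
$$|\delta_n(\Pi_nG)-\delta_n(\Pi_lG)|\le\tilde\kappa(\|\Pi_nG-\Pi_lG\|)$$
gives $\delta=\delta^\circ$ almost surely. $\Box$

**Proof of Lemma 2.** In case (A), choose $\rho>0$ such that $z+b+e\in C_j$ whenever $b\in D_j$, $e\in\mathbb B$ and $\|e\|<\rho$. Choose $t\in(0,1]$ with $\exp(Kt\sigma W)-1\le\epsilon$. The single weight $w=1\{\|g-tz\|<t\rho\}$ satisfies (i) and (ii).

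In case (B), let $R_0=3+\max_i\|x_i\|$ and define the open sets
$$B_{i,n}=\{g:\ \|g\|<R_0n,\ \ g+n^{-2}b\in C_j\text{ for all }j\text{ and }b\in D^i_j\}.$$
For $\alpha=(i,n)$ with $n\ge n_0$, put
$$w_\alpha=n^{-2}1_{B_{i,n}},\qquad t_\alpha=n^{-2},\qquad D^\alpha=D^i.$$
Each $T_{t_\alpha b}w_\alpha$ vanishes off its cell and is uniformly $O(n^{-2})$. This gives (i), and clearly $p<\infty$. We prove the rest of (ii) for large $n_0$. Constants below do not depend on $m$, $n$ or $n_0$.

*Step 1. There are $c,C>0$ such that, for all large $n$ and all $m$,*
$$\sum_iP_m(B_{i,n})\ge e^{-Cn^2}P_m(\|g\|\le cn).\tag{7}$$

Let $\rho$ be the smallest radius of the junctions. There is $K_0$ such that each $y\in E$ can be written as $\sum a_ix_i$ with $\sum|a_i|\le K_0\|y\|$. Fix $\gamma>0$ with $2\gamma<\rho$ and $4\gamma K_0\le\rho$.

Extend a basis of $E$ to a basis of $\mathrm{span}\{x_i\}$, and perturb the added vectors into the dense subspace $\mathcal H_0$. This yields a linear map $A$ into $\mathcal H_0$ that is the identity on $E$ and satisfies $\|Ax_i-x_i\|\le\gamma$. Let $F$ be its range. Then $|\mu|_*=\max_i\langle\mu,Ax_i\rangle$ is a norm on $F$, and
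$$|\langle\mu,y\rangle|\le K_0\|y\|\,|\mu|_*\qquad(\mu\in F,\ y\in E).\tag{8}$$

The $\mathcal H$-orthogonal projection $\Pi$ on $F$ extends continuously to $\mathbb B$. Write $v=\Pi g$, $h=g-v$ and $\mu=\Pi m$. Under $P_m$, $v$ is independent of $h$, and has density $\exp(\langle\mu,v\rangle-\frac12\|\mu\|_{\mathcal H}^2)$ relative to the standard normal law on $F$. Choose $c\in(0,1]$ so that $\|g\|\le cn$ implies both $\|h\|\le\gamma n$ and $\langle\mu,v\rangle\le n|\mu|_*/4$ for every $\mu$. Then
$$P_m(\|g\|\le cn\mid h)\le 1\{\|h\|\le\gamma n\}\exp\left(n|\mu|_*/4-\tfrac12\|\mu\|_{\mathcal H}^2\right).\tag{9}$$

Fix $h$ with $\|h\|\le\gamma n$, and an $i$ attaining $|\mu|_*$. The point $Ax_i+h/n$ lies within $2\gamma$ of $x_i$, so Definition 3 supplies $y\in E$ with $\|y\|\le2\gamma/\rho$. Consider
$$v=n(Ax_i+y)+n^{-2}e,\qquad e\in F,\ \|e\|<\rho',$$
where $\rho'\in(0,1]$ depends only on the junctions and patterns. For $b\in D_j^i$,
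$$n^{-1}(h+v+n^{-2}b)=(Ax_i+h/n)+y+n^{-3}(b+e).$$
This lies in $C_j$ if $\rho'$ is small and $n$ is large. Also $\|h+v\|<R_0n$, so $h+v\in B_{i,n}$.

By (8), these $v$ satisfy
$$\langle\mu,v\rangle\ge\big(n/2-O(n^{-2})\big)|\mu|_*\ge n|\mu|_*/4.$$
They fill a ball in $F$ of radius $\rho'n^{-2}$ at distance $O(n)$ from the origin, whose standard normal probability is at least $e^{-Cn^2}$. So $P_m(B_{i,n}\mid h)$ is at least $e^{-Cn^2}$ times the right side of (9). Integrating over $h$ proves (7).

*Step 2.* Let $M=\|m\|$, and choose $\eta\in\mathbb F^*$ of norm one with $\eta(m)=M$. Put $c'=c/(1+\sigma^2)$. Translation by $c'n\,m_\eta$ carries $\{\|g\|\le c'n\}$ into $\{\|g\|\le cn\}$. By (6) and (7), for some $C'$,
$$\sum_iP_m(B_{i,n})\ge\exp(c'nM-C'n^2)\,P_m(\|g\|\le c'n).\tag{10}$$
In particular $p>0$.

*Step 3.* Terms with $n\ge M^{2/3}$ have $t_\alpha M\le n_0^{-1/2}$. For large $n_0$ they contribute at most $\frac\epsilon2\sum t_\alpha^lp_\alpha$ to the left side of (4).

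Other terms occur only if $M>n_0^{3/2}$. They contribute at most $2Ie^{KM}P^*$, where $P^*=P_m(\|g\|\le R_0M^{2/3})$. Applying (10) at $n_*=\lceil R_0M^{2/3}/c'\rceil\ge n_0$ gives
$$\sum_\alpha t_\alpha^lp_\alpha\ge n_*^{-6}\exp\left(R_0M^{5/3}-C'n_*^2\right)P^*.$$
Since $n_*^2=O(M^{4/3})$, the ratio of $2Ie^{KM}P^*$ to this bound tends to zero as $M\to\infty$. Taking $n_0$ large gives (4) for all $m$. $\Box$

The next lemma produces junctions from ties in the GMM objective.

**Lemma 3.** *Suppose $Q(\cdot|x)$ has exactly the minimizers $\theta_1,\dots,\theta_s$. Suppose these have disjoint compact neighborhoods $N_j$ such that, for $g$ near $x$, $\arg\min Q(\cdot|g)\subseteq N_j$ implies $g\in C_j$. Put $\dot q_j(b)=2x(\theta_j)'\Xi(\theta_j)b(\theta_j)$. If the functionals $\dot q_j-\dot q_s$, $j<s$, are linearly independent on $E$, then $x$ is an $E$-junction.*

**Proof.** Let $q_j(g)=\min_{N_j}Q(\cdot|g)$. Near $x$ these functions are Lipschitz, and all minimizers of $Q(\cdot|g)$ lie in $\bigcup N_j$.

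The difference $q_j(g+y)-q_j(g)$ lies between the values of $(2g(\theta)+y(\theta))'\Xi(\theta)y(\theta)$ at minimizers over $N_j$ of the two objectives. These minimizers tend to $\theta_j$ as $g\to x$ and $y\to0$, and the unit ball of $E$ is equicontinuous. Therefore
$$q_j(g+y)-q_j(g)=\dot q_j(y)+o(\|y\|)\qquad\text{as }g\to x\text{ and }y\to0\text{ in }E.$$

Let $\psi=(q_j-q_s)_{j<s}$, and let $S:\mathbb R^{s-1}\to E$ be a linear right inverse of $(\dot q_j-\dot q_s)_{j<s}$. For $g$ near $x$, the continuous map $u\mapsto u-\psi(g+Su)$ sends the ball of radius $2|\psi(g)|$ into itself. Brouwer's theorem gives $y=Su$ with $\psi(g+y)=0$ and $\|y\|=O(\|g-x\|)$.

Choose $b_j\in E$ with $\dot q_l(b_j)-\dot q_j(b_j)=1$ for all $l\ne j$. Then
$$(q_l-q_j)(g+y+tb)\ge t\big(1-o(1)-O(\|b-b_j\|)\big).$$
This is positive once $\|g-x\|$, $t$ and $\|b-b_j\|$ are small. $\Box$

**Proof of Theorem 1.** Suppose $\pi$ rationalizes GMM. At $m=0$ the law of $g$ does not depend on $\theta$, so GMM minimizes the $\pi$-average of risk over the points $(\theta,0)$. It is therefore not strictly dominated.

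Now suppose that no prior rationalizes GMM.

*Step 1: a dominated lottery.* For $\theta\in\Theta^*$, the priors under which $r(\theta)$ is not optimal form a weakly open set. These sets cover the compact set of priors. Take a finite subcover, indexed by distinct points $\theta_1,\dots,\theta_s$. The uniform lottery over $r(\theta_1),\dots,r(\theta_s)$ is then suboptimal under every prior. By the minimax theorem, there are a distribution $\nu$ on $\mathcal A$ and $\zeta>0$ such that
$$\sum_jJ_j(\theta)\ge3s\zeta\ \text{ for all }\theta,\qquad J_j(\theta)=L(r(\theta_j),\theta)-\int L(a,\theta)\,d\nu(a).$$

Choose disjoint open sets $U_j\ni\theta_j$ such that $\sup_\theta|L(r(\theta'),\theta)-L(r(\theta_j),\theta)|\le\zeta$ for $\theta'\in U_j$. Define cells by (3). They are nonempty because $\theta_j\in\Theta^*$.

*Step 2: patterns.* If $W<\infty$, pick $b_j\in C_j\cap\mathcal H_0$. Case (A) of Lemma 2 holds with $z=0$ and $D_j=\{b_j\}$.

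If $W=\infty$, we show that the $E$-junctions span $\mathbb B$ for a suitable $E$. Case (B) then holds with finitely many of them, each having its own directions as its pattern.

First consider a saturated model. Let $\theta_j'=\theta_j$ if $\theta_j$ is isolated, and otherwise pick $\theta'_j\in U_j\setminus\{\theta_j\}$. Put $S=\{\theta_j\}$ and $S'=\{\theta_j'\}$. Let $E$ be spanned by the columns of $\Sigma(\cdot,\theta)$ for $\theta\in S\cup S'$. Elements of $E$ take arbitrary values on $S\cup S'$.

For any continuous field $e$ of unit vectors, Lemma 3 shows that $\Xi^{-1/2}(1+\mathrm{dist}(\cdot,S))e$ is a junction. It remains one after adding a small multiple of any function that vanishes near $S$. The same holds for $S'$. By a partition of unity, the span of the junctions contains every function vanishing on $S\cap S'$. The points of $S\cap S'$ are isolated, and changing $e$ at one of them at a time supplies the remaining directions.

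Next consider LIML, and take $E=\mathbb B$. Identify $g$ with the $k\times2$ matrix $Y=\Xi_0^{1/2}(\xi_0,\xi_1)\Omega^{-1/2}$. Then $Q(\theta|g)=|Yu(\theta)|^2$, where $u(\theta)$ is the unit vector along $\Omega^{1/2}(1,-\theta)'$. If $Y'Y=I_2$, the objective at $Y+tB$ is
$$1+t\,u(\theta)'(Y'B+B'Y+tB'B)\,u(\theta).$$
Let $v$ be a unit vector. For $B$ near $-Yvv'$ and $t>0$ small, the middle matrix is near $-2vv'$. The minimizers therefore maximize $|u(\theta)'\tilde v|$ for some $\tilde v$ near $v$. Taking $v=u(\theta_j)$ shows that $Y$ is a junction, with $y=x-g$ in Definition 3. For $k\ge2$, the matrices with $Y'Y=I_2$ span all $k\times 2$ matrices.

*Step 3: the dominating rule.* Choose $K\ge1$ with $|\langle m,b\rangle|\le K\|m\|$ for all $m$ and all $b$ in the patterns. Apply Lemma 2 with $\epsilon=\zeta/(2\max|L|+\zeta)$. Writing $D_j^\alpha=\{b_j^\alpha\}$, let $f_j=\sum_\alpha T_{t_\alpha b_j^\alpha}w_\alpha$. Lemma 1 and (4) give $|\mathbb E_m[f_j]-p|\le\epsilon p$.

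Choose $\lambda>0$ with $\lambda\sum f_j\le1$. With probability $\lambda\sum_j f_j(g)$, draw the action from $\nu$, and otherwise use GMM. At every $(\theta,m)\in\Gamma(W)$ this lowers risk by at least
$$\lambda\sum_j\mathbb E_m[f_j]\,(J_j(\theta)-\zeta)\ \ge\ \lambda ps\big(2\zeta-\epsilon(2\max|L|+\zeta)\big)=\lambda ps\zeta>0.\qquad\Box$$

For Theorem 2 we index the cells by $0,1,2$. For $j=0,1$, let $C_j$ be the interior of $\{g:\arg\min Q(\cdot|g)=\{\theta_j\}\}$. For $d\in(0,1/4)$, let $C_2$ be given by (3) with $U_2=\{\theta:2d<r(\theta)<1-2d\}$. Let $V$ be the span of the columns of $\Sigma(\cdot,\theta_0)$ and $\Sigma(\cdot,\theta_1)$.

The map $g\mapsto Q(\cdot|g)$ is continuous in the Lipschitz norm. So if $Q(\theta|x)-Q(\theta_j|x)\ge c|\theta-\theta_j|$ on a set containing $\theta_j$, with $c>0$, then $\theta_j$ remains the unique minimizer on that set for all $g$ near $x$. We call such a minimum *sharp*.

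**Lemma 4.** *Under the hypotheses of Theorem 2, one of the following holds for small $d$, and (B) holds in case (c).*

*(A) For some $z\in\mathbb B$, the set $z+V$ meets $C_2$, and meets both $C_0$ and $C_1$ arbitrarily close to $z$.*

*(B) The $V$-junctions span $\mathbb B$.*

**Proof.** *Linear IV.* Here $V=\mathbb B$. By Assumption 2, $\theta_0$ and $\theta_1$ are the endpoints of $\Theta$, say with $\theta_0<\theta_1$. Consider $x(\theta)=(\theta-a)e$ with $e\ne0$. It lies in $C_2$ if $a$ is interior and $d$ is small.

If $a=\theta_0-\tau$ and $\omega(\theta)=(e'\Xi(\theta)e)^{1/2}$, then
$$Q(\theta|x)^{1/2}-Q(\theta_0|x)^{1/2}\ge(\theta-\theta_0)\big(\min\omega-\tau\,\mathrm{Lip}(\omega)\big).$$
So $x\in C_0$ for small $\tau>0$. Likewise $C_1$ is nonempty, and (A) holds with $z=0$.

For LIML with $k\ge2$, the argument in the proof of Theorem 1 gives (B). For the cells $C_0$ and $C_1$, use $v=u(\theta_0-\tau)$ and $v=u(\theta_1+\tau)$ with small $\tau>0$.

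*Saturated models, $k\ge2$.* Fix a third point $\theta_2$, and take $d$ so small that $\theta_2\in U_2$. Let $e$ be a smooth field of unit vectors equal to a constant $e_j$ near each $\theta_j$, and set
$$x=\Xi^{-1/2}\big(1+r(1-r)|\cdot-\theta_2|^2\big)e.$$
The minimizers of $Q(\cdot|x)$ are $\theta_0,\theta_1,\theta_2$, and the first two are locally sharp.

On $V$ the functionals $\dot q_0$ and $\dot q_1$ are independent. So the condition of Lemma 3 fails only if $\dot q_2|_V$ lies on the affine line through them. That line misses the origin, so the condition cannot fail for both $e_2$ and $-e_2$. Hence $x$ is a $V$-junction for a nonempty open set of triples $(e_0,e_1,e_2)$.

Adding a small multiple of a function that vanishes at $\theta_0$ and $\theta_1$ and near $\theta_2$ preserves this property. Differences of points in an open piece of the unit sphere span $\mathbb R^k$. By varying $e_0$ and $e_1$, we conclude that the span of the junctions contains all functions vanishing near $\theta_2$.

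If $\theta_2$ is isolated, varying $e_2$ gives (B). Otherwise, repeat the argument at a second point of $U_2$, and split an arbitrary function with a smooth cutoff.

*Saturated models, $k=1$.* Let $z=\Xi^{-1/2}(1+\gamma r(1-r))$ with $\gamma>0$. Its minimizers are $\theta_0$ and $\theta_1$, and both are locally sharp. Elements of $V$ take arbitrary values at these points, so arbitrarily small ones move $z$ into $C_0$ or into $C_1$.

Fix a third point $\theta_2$. It remains to find $b\in V$ for which $Q(\cdot|z+b)$ is smaller at $\theta_2$ than at $\theta_0$ and $\theta_1$. If all of $V$ vanishes at $\theta_2$, take $b$ large at $\theta_0$ and $\theta_1$. Otherwise the equations $(z+b)(\theta_j)=0$ define three lines in the plane $V$, and only the line for $j=2$ moves with $\gamma$. For suitable $\gamma$ we can choose $b$ on that line and off the other two. Thus (A) holds.

*Case (b).* Let $z=G-\mathbb E[G\mid G(\theta_0),G(\theta_1)]$, so that $G\in z+V$ and $z$ vanishes at both endpoints. Almost surely $\dot z(\theta_0)$ and $\dot z(\theta_1)$ are nonzero. A $C^1$ process on an open interval, with values in $\mathbb R^k$ for $k\ge2$ and locally uniformly bounded marginal densities, almost surely has no zero (Azaïs and Wschebor 2009, Proposition 6.11). So $z$ almost surely has no interior zero.

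Some element of $\mathcal H_0$ vanishes at the midpoint but not at the endpoints. Hence $C_2$ is nonempty for small $d$, and has positive probability. Fix a realization with $G\in C_2$ and with $z$ as just described.

Choose $b\in V$ with $b(\theta_0)=\gamma\dot z(\theta_0)$ and $b(\theta_1)=-\dot z(\theta_1)$, where $\gamma>0$. As $\theta\downarrow\theta_0$ and $\tau\downarrow0$,
$$\partial_\theta Q(\theta|z+\tau b)=(\theta-\theta_0+\tau\gamma)\big(2\dot z(\theta_0)'\Xi(\theta_0)\dot z(\theta_0)+o(1)\big)>0.$$
The derivative is similarly negative near $\theta_1$, and away from the endpoints the objective stays bounded away from zero. So for all small $\tau>0$, $z+\tau b$ lies in $C_0$ if $\gamma$ is small and in $C_1$ if $\gamma$ is large. Thus (A) holds. $\Box$

**Proof of Theorem 2.** If (B) of Lemma 4 holds, take $W=\infty$ and fix finitely many $V$-junctions, closed under negation, whose span contains $V$. Otherwise use (A). Step 1 is carried out for $z$, or for each junction $x$. Let $V_j$ denote $\{b\in V:z+b\in C_j\}$ in the first case and $V\cap O_j(x)$ in the second.

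*Step 1: the coefficients.* The set $V_2$ is nonempty and open in $V$. So it contains points $v_l$ whose evaluation functionals form a basis for the dual of the polynomials on $V$ of degree at most two. For any $\tau\in(0,1]$ we can choose $b_0\in V_0$ and $b_1\in V_1$ of norm at most $\tau$.

Let $\Delta_j$ be the sum of the second directional derivatives along the $k$ columns of $\Sigma(\cdot,\theta_j)$. Define $\beta_l$ by requiring
$$P(b_0)-P(b_1)+\sum_l\beta_lP(v_l)=\tau(\Delta_0P-\Delta_1P)\tag{11}$$
for all polynomials $P$ of degree at most two. Then $\sum|\beta_l|\le C\tau$, with $C\ge1$ independent of $\tau$.

Let $\Phi(m)$ be the left side of (11) with $P$ replaced by $e^{\langle m,\cdot\rangle}$, and write $m_j=|m(\theta_j)|$. The second-order Taylor polynomial $P$ of this exponential has $\Delta_jP=m_j^2$. For $b\in V$, $\langle m,b\rangle^2$ is at most a constant times $\|b\|^2(m_0^2+m_1^2)$. Using $|e^y-1-y-y^2/2|\le y^2(e^{|y|}-1)$ and enlarging $C$, we get
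$$\left|\Phi(m)-\tau(m_0^2-m_1^2)\right|\le C\tau(m_0^2+m_1^2)\left(e^{K\|m\|}-1\right).\tag{12}$$
Here $K\ge1$ is chosen, independently of $\tau$, so that $|\langle m,b\rangle|\le K\|m\|$ for all the points $b$ used. We take $C$ and $K$ common to all junctions.

Fix $\tau\le\min\{1/(8C),\varsigma^2/8\}$. Apply Lemma 2 to the patterns $(\{b_0\},\{b_1\},\{v_l\})$ with $\epsilon=1/(2C)$. Write (5) as
$$\delta^*=\delta^{GMM}+\lambda f,\qquad f=f_0-f_1+f_2,$$
where $f_j$ vanishes outside $C_j$ and $f_0,f_1\ge0$. Choose $\lambda>0$ with $\lambda|f|\le d$. Then $\delta^*$ takes values in $[0,1]$.

*Step 2: the mean.* Fix $(\theta,m)\in\Gamma(W)$. By Lemma 1 and (4),
$$\mathbb E_m[f_0]\ge p/2,\qquad \mathbb E_m[f_1]\ge p/2,\qquad \mathbb E_m|f_2|\le2C\tau p\le p/4.\tag{13}$$

Let $\tilde p=\sum t_\alpha^2p_\alpha$. Lemma 1 gives $\mathbb E_m[f]=\sum p_\alpha\Phi_\alpha(t_\alpha m)$. By (12) and (4) with $l=2$, this differs from $\tau\tilde p(m_0^2-m_1^2)$ by at most $\tau\tilde p(m_0^2+m_1^2)$. Hence
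$$-2\tau\tilde p\,m_1^2\le\mathbb E_m[f]\le2\tau\tilde p\,m_0^2.$$

Since $m(\theta)=0$, Assumption 2 gives $m_0\le\|m\|r(\theta)/\varsigma$ and $m_1\le\|m\|(1-r(\theta))/\varsigma$. Since $y^2\le2(e^y-1)$ for $y\ge0$, (4) with $l=0$ gives $\tilde p\|m\|^2\le p$. Therefore
$$-p\,(1-r(\theta))/4\le\mathbb E_m[f]\le p\,r(\theta)/4.\tag{14}$$

*Step 3: hinge losses.* For $r(\theta)\le c<1$, let
$$H(c)=\mathbb E_m\big[(\delta^*-c)_+-(\delta^{GMM}-c)_+\big].$$
Recall that GMM equals $0$ on $C_0$ and $1$ on $C_1$, while on $C_2$ both estimators lie in $(d,1-d)$.

Suppose $c\le d$, and write $(a-c)_+=a-c+(c-a)_+$. The last term changes only on $C_0$, where it falls by $\min(\lambda f_0,c)\ge c\lambda f_0$. By (13) and (14),
$$H(c)\le\lambda p\,r(\theta)/4-\lambda pc/2\le-\lambda pc/4.$$

If $d<c<1-d$, nothing changes on $C_0$, and
$$H(c)\le\lambda\,\mathbb E_m[|f_2|-f_1]\le-\lambda p/4.$$

If $c\ge1-d$, only $C_1$ contributes, and
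$$H(c)=-\mathbb E_m[\min(\lambda f_1,1-c)]\le-\lambda p(1-c)/2.$$

Thus $\delta^*$ weakly lowers the expectation of $(a-c)_+$ for every $c\ge r(\theta)$, and strictly so if $0<c<1$. Exchanging the roles of $0$ and $1$ gives the same conclusion for $(c-a)_+$ with $c\le r(\theta)$.

*Step 4: convex losses.* A continuous convex $\ell$ on $[0,1]$ that is minimized at $r(\theta)$ can be written as
$$\ell(a)=\ell(r(\theta))+\int_{[r(\theta),1)}(a-c)_+\,d\nu_+(c)+\int_{(0,r(\theta)]}(c-a)_+\,d\nu_-(c)$$
for nonnegative measures $\nu_\pm$. Unless $\ell$ is affine, $\nu_++\nu_-$ puts mass on $(0,1)$. Integrating the inequalities of Step 3 completes the proof. $\Box$

## Appendix B: Examples Where GMM Is Admissible

**Proof of Proposition 2.** (a) Draw $\theta$ uniformly. Given $\theta$, draw $m$ uniformly from the $\mathcal H$-sphere of radius $\min(W,1)$ in the subspace $\{m:m(\theta)=0\}$. These subspaces have a common positive dimension. The projection of $g$ on the subspace for $\theta$ has squared norm $\|g\|_{\mathcal H}^2-Q(\theta|g)$.

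Given $g$, the posterior probability of $\theta$ is therefore a strictly decreasing function of $Q(\theta|g)$, with the same function for all $\theta$. Ties have probability zero because $\Sigma$ has full rank. So GMM is the almost surely unique Bayes rule, and hence is admissible.

(b) Suppose $\delta'$ has risk no larger than that of $\delta$ on $\Gamma(W)$, and put $u(g)=\mathbb E[\delta'|g]-\delta(g)$. Call a point of $r^{-1}(0)$ together with a point of $r^{-1}(1)$ a *pair*. The losses at the two points of a pair are $a$ and $1-a$. So if $m\in\mathcal H_0$ vanishes on a pair, then $\mathbb E_{tm}[u]=0$ for all small $t$. Expanding the likelihood ratio in $t$ shows that
$$\Psi_n(m)=\mathbb E_0\big[u(g)\langle g,m\rangle^n\big]$$
vanishes at such $m$, for every $n\ge0$.

Now take any $m\in\mathcal H_0$ and $n+1$ disjoint pairs. By saturation there are $e_1,\dots,e_{n+1}\in\mathcal H_0$ such that $e_i$ equals $m$ on the $i$th pair and vanishes on the others. The polynomial $\Psi_n(m-\sum t_ie_i)$ has degree at most $n$ in $(t_1,\dots,t_{n+1})$, and it vanishes whenever some $t_i=1$. It is thus divisible by $\prod_{i=1}^{n+1}(t_i-1)$, and so is identically zero. Hence $\Psi_n(m)=0$.

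It follows that $\mathbb E_0[u(g)e^{\langle g,m\rangle}]=0$ for all $m\in\mathcal H_0$. These exponentials have dense span in $L^2(P_0)$, so $u=0$ almost surely. By Jensen's inequality, the risk of $\delta'$ is nowhere smaller than that of $\delta$. $\Box$
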